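# EXACT CONFIDENCE SETS FOR MODEL SELECTION: OPTIMAL SIGNAL STRENGTH, UP TO A CONSTANT, ON EVERY DESIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how many wrong models a variable selection confidence set (VSCS) has to contain in normal linear regression with known variance. The design is fixed and arbitrary, and may have more predictors than observations. The candidates are any family of full-rank models closed under deletion of terms. Fix the signs of the true coefficients and a lower bound on their magnitudes. The worst-case expected number of retained rivals of the true model is then at least a constant times $S$, the worst-case sum of $e^{-\delta_\gamma}$ over the rivals, where $\delta_\gamma$ is the non-centrality parameter. We prove that one exact VSCS nearly attains this bound for all true models and signal strengths at once. After the signal is rescaled by a universal constant, the expected number is $O(S)$ when $S\le1$. For larger $S$ it is $O(S^{1+\epsilon})$, with a rescaling that depends only on $\epsilon$. We also determine, up to a constant rescaling, the minimax probability of failing to recover the signs and approximate values of sparse coefficients on every design. Both results come from a new entropy inequality with dimension-free constants. The procedures are obtained by minimax arguments, and no efficient algorithm is claimed.

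*Key words and phrases:* Confidence set, detectability, entropy, linear regression, lower boundary models, variable selection.

## 1. Introduction

When a regression analysis ends with many plausible models, there are two possible reasons. The data may be unable to separate the models, or the method may have failed to separate them. A confidence set of models measures the uncertainty in the data only if the second reason can be ruled out.

Ferrari and Yang (2015) built an exact variable selection confidence set (VSCS) from F-tests. They summarized it by its minimal members, the lower boundary models (LBMs). Related proposals are those of Hansen, Lunde and Nason (2011) and Cox and Battey (2017). Ferrari and Yang gave conditions under which their set excludes the models that miss a true term. These conditions compare each non-centrality parameter with the square root of the degrees of freedom, so they describe the F-test. They leave open how many competing explanations the design itself forces on every valid procedure.

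A lower bound is easy to find. By an argument of Pratt (1961), even an analyst who knew which alternative to aim at would retain a model with non-centrality $\delta$ with probability at least a constant times $e^{-\delta}$. The question is what it costs not to know the alternative. One might expect to pay for the number of models, for the dimension of the unknown coefficients, or for collinearity.

We show that, for normal errors with known variance, these together cost only a constant factor in signal strength. This holds in the worst case over coefficients with given signs and a given minimum magnitude. When many rivals are unavoidable, our bound also loses an arbitrarily small power of their number. A single exact VSCS achieves it without being told the true model, its size or the signal strength. The bound involves only the rivals being counted. It needs no full model, no eigenvalue bounds and no condition on unions of two models.

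The proof rests on an entropy inequality. It says, roughly, that a noisy observation can be replaced by a point that lies close to the true model and yet reveals no more about which model is true. A point cannot hide the true model unless many models pass near it, so statistical ambiguity must be visible in the geometry of the design. The same inequality gives matching bounds for selecting and estimating a single sparse model.

Section 2 states the statistical results and Section 3 the entropy inequality. Section 4 has two examples, Section 5 compares the results with earlier work, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2. Optimal Exact Confidence Sets

### 2.1. Setup

We observe
$$Y=X\beta+e,\qquad e\sim N(0,I_n), \tag{2.1}$$
where $X$ is a fixed $n\times p$ matrix. The variance is known and has been scaled to one, and any intercept has been projected out.

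The candidate models form a family $\Gamma$ of subsets of $\{1,\dots,p\}$. We assume that $\Gamma$ is closed under taking subsets and that the columns in each $\gamma\in\Gamma$ are linearly independent. Let $V_\gamma$ be their span and $P_\gamma$ the projection onto it. With $d$ denoting Euclidean distance, the non-centrality parameter is
$$\delta_\gamma(\beta)=d(X\beta,V_\gamma)^2 .$$

Fix $0<\alpha<1$. A possibly randomized VSCS $\widehat\Gamma$ is *honest* if $P_\beta(\gamma\in\widehat\Gamma)\ge1-\alpha$ for every $\gamma\in\Gamma$ and every $\beta$ with support $\gamma$. It is *exact* if equality always holds. By continuity, either property extends to all means in $V_\gamma$. No signal condition is involved in coverage.

For a sign vector $s\in\{-1,0,1\}^p$ and a real number $b$, put
$$\Theta(s,b)=\{\beta:\ \beta_l=0\text{ if }s_l=0,\ \ s_l\beta_l\ge b\text{ if }s_l\ne0\},\qquad K(s,b)=X\Theta(s,b).$$

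### 2.2. The number of competing explanations

For each nonempty $\gamma^*\in\Gamma$, fix a set of *rivals* $\mathcal R(\gamma^*)\subseteq\Gamma$. We require only that it contain every $\gamma\ne\gamma^*$ with $|\gamma|\le|\gamma^*|$. Three natural choices are:

1. the wrong models that are at least as parsimonious as the truth;
2. all models that miss a true term;
3. all of $\Gamma$.

When $\beta$ has support $\gamma^*$, let $N=|\widehat\Gamma\cap\mathcal R(\gamma^*)|$. For a sign vector $s$ with support $\gamma^*$ and for $b>0$, define
$$S(s,b)=\sup_{\beta\in\Theta(s,b)}\ \sum_{\gamma\in\mathcal R(\gamma^*)}e^{-\delta_\gamma(\beta)} .\tag{2.2}$$

**Theorem 1.** *There is a universal constant $c>0$ for which the following hold in the setting of Section 2.1.*

*(i) Every honest VSCS satisfies, for all $s\neq0$ with support in $\Gamma$ and all $b>0$,*
$$\sup_{\beta\in\Theta(s,b)}E_\beta N\ \ge\ (1-\alpha)^2S(s,b).$$

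*(ii) For each $0<\epsilon\le1$ there is an exact VSCS that satisfies, simultaneously for all such $s$ and $b$,*
$$\sup_{\beta\in\Theta(s,b)}E_\beta N\ \le\ 12\,\alpha^{-\epsilon}\,S(s,c\sqrt\epsilon\,b)\,\{1+S(s,c\sqrt\epsilon\,b)\}^{\epsilon}.$$

The set in (ii) depends only on $X$, $\Gamma$, $\mathcal R$, $\alpha$ and $\epsilon$. The bound in (i) applies even to a procedure tailored to one pair $(s,b)$. Adapting to the unknown model therefore costs no more than the gap between the two bounds.

### 2.3. Detectability conditions

Now let $X$, $p$, $\Gamma$, $s$ and $b$ depend on $n$ in any way, with $\alpha$ fixed. Say that a VSCS *clears the rivals* over $\Theta(s,b)$ if $\sup_{\beta\in\Theta(s,b)}E_\beta N\to0$. Theorem 1 with $\epsilon=1$ immediately gives the next result.

**Corollary 1.** *If some honest VSCS clears the rivals over $\Theta(s,b)$, then $S(s,b)\to0$. If $S(s,b)\to0$, then the exact VSCS of Theorem 1 clears the rivals over $\Theta(s,b/c)$.*

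When an exact VSCS clears the rivals, the true model is its unique smallest member with probability tending to $1-\alpha$. If the rivals are all the models that miss a true term, then the true model is the only LBM with the same limiting probability.

### 2.4. Selecting a single model

Let $\mathcal M$ be a nonempty family of sign vectors whose supports have linearly independent columns. For example, $\mathcal M$ may consist of all such vectors with at most $k$ nonzero entries. For $b>0$, consider the minimax probability of failure
$$R(b)=\inf_{\tilde\beta}\ \max_{s\in\mathcal M}\ \sup_{\beta\in\Theta(s,b)}P_\beta\big(\operatorname{sign}\tilde\beta\ne s\ \text{ or }\ \|\tilde\beta-\beta\|_\infty>b\big),$$
where randomized estimators are allowed. With $X_s$ the columns in the support of $s$, define
$$A(b)=\max_{s\in\mathcal M}\ \sup_{\mu\in K(s,b)}\ \sum_{s'\in\mathcal M\setminus\{s\}}e^{-d(\mu,K(s',b))^2},\qquad
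B(b)=\max_{s\in\mathcal M}P\big(\|(X_s^TX_s)^{-1}X_s^Te\|_\infty>b\big).$$
The term $A$ measures the crowding of the models. The term $B$ is the failure probability of least squares when the true model is given.

**Theorem 2.** *There is a universal constant $c>0$ such that, under (2.1), for every $X$, every such $\mathcal M$ and every $b>0$,*
$$\tfrac15\min\{1,\ A(b)+B(b)\}\ \le\ R(b)\ \le\ A(cb)+3B(cb).$$

The same design and the same family $\mathcal M$, hence the same sparsity level, appear on both sides.

## 3. An Entropy Inequality

Let $J$ and $G$ be random labels with finitely many values. In the applications, $J$ describes the true model and $G$ a retained rival.

To each value $j$ attach a number $b_j>0$ and a sign vector $s_j$ whose support has linearly independent columns. Write $K_j=K(s_j,b_j)$. Let $U_j$ be the span of these columns and $\Pi_j$ the projection onto it. To each value $g$ attach a linear subspace $V_g$, with projection $P_g$.

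Let $\mu\in K_J$ be a random vector with finitely many values. Let $Y$ be any random vector defined jointly with $(J,G,\mu)$. Its departure from the two models is measured by the Kullback–Leibler divergences
$$\kappa_1=E\,\mathrm{KL}\big\{\mathcal L(Y\mid J,\mu)\,\|\,N(\mu,I)\big\},$$
$$\kappa_2=E\,\mathrm{KL}\big\{\mathcal L(Y-P_GY\mid G,P_GY)\,\|\,N(0,I-P_G)\big\}.$$
Throughout, $Z$ is an independent $N(0,I_n)$ vector. Put
$$\eta^2=E\,d\big(\Pi_JZ,\ K(s_J,-b_J/50)\big)^2 .$$
With $H$ denoting Shannon entropy, fix $0<\epsilon\le1$ and write
$$\mathcal H(W)=H(G\mid J,W)+\epsilon H(J\mid W).$$

**Theorem 3.** *With $c_1=8\times10^{-9}$,*
$$\mathcal H(Y)\le\sup_T\Big[\mathcal H(T)-c_1\epsilon\,E\{d(T,K_J)^2+d(T,V_G)^2\}\Big]+\epsilon(\kappa_1+\kappa_2+\eta^2),$$
*where the supremum is over bounded random vectors $T$ defined jointly with $(J,G)$.*

The vector $Y$ may be at distance of order $\sqrt n$ from every model, so one cannot take $T=Y$. Projecting $Y$ onto the true model would reveal the label.

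The idea of the proof is as follows. If adding noise barely increases the entropy, then the posterior mean is close to the true model and can serve as $T$. Otherwise we add the noise and gain entropy. We then restore the original noise level by a random transformation that does not use the labels. This introduces a bias, but the bias is at most $0.9$ times a quantity that the argument already controls. Because $0.9<1$, the two cases can be balanced at a saddle point, and no loss accumulates through repetition.

## 4. Examples

In both examples, $\Gamma$ contains all subsets, the true model has size $k$, and the rivals are the other models of size at most $k$.

**Example 1** (Orthogonal design). Let $X^TX=nI$ and $r=k(p-k+1)e^{-nb^2}$. Grouping the rivals by the number $m$ of true terms they miss gives
$$r\le S(s,b)\le\sum_{m\ge1}r^m .$$
Thus, as $p\to\infty$, the rivals can be cleared with $nb^2$ of order $\log p$. The F-test of a model that drops one true term has $p-k+1$ numerator degrees of freedom, and needs $nb^2/\sqrt{p-k+1}\to\infty$.

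**Example 2** (Two disjoint explanations). Let $n=p=2k$ and $(X^TX)^{-1}=k^{-1}I+\mathbf 1\mathbf 1^T$. Let $s$ be the indicator of the first half $\gamma^*$ of the predictors, and let $\gamma'$ be the second half.

On $\Theta(s,b)$ we have $\delta_{\gamma'}\ge b^2/2$. Every other rival omits a predictor from each half. The difference of the two corresponding least squares estimates has variance $2/k$, so that rival has $\delta_\gamma\ge kb^2/2$. Hence
$$S(s,b)\le e^{-b^2/2}+(4e^{-b^2/2})^k,$$
and the rivals can be cleared whenever $b\to\infty$.

Comparing residual sums of squares needs far more signal. The contrasts within either half are orthogonal to all predictors in the other half. At $\beta=bs$ this gives
$$RSS_{\gamma'}-RSS_{\gamma^*}=\chi^2_{k-1}-\tilde\chi^2_{k-1}+O_P(1+b^2),$$
with independent central chi-squared variables. So, as $k\to\infty$ with $b=o(k^{1/4})$, the wrong half fits better with probability tending to $1/2$.

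## 5. Comparison with Earlier Work

The closest work is that of Ferrari and Yang (2015), from which we take the framework and the question of detectability. Lewis and Battey (2023) use non-centrality parameters to describe which models survive a likelihood ratio test against a comprehensive model. Both papers analyze a given procedure, whereas Theorem 1 compares all honest procedures. The lower bound is Pratt's argument. The new part is the upper bound.

For selecting one model, Wainwright (2009) gave necessary and sufficient conditions under random Gaussian designs. Gao and Aragam (2025) determined the optimal sample size in the worst case over a class of covariance matrices, and showed that best subset selection attains it. Roy, Tewari and Zhu (2023) gave design-dependent conditions for best subset selection itself. Theorem 2 concerns the best possible procedure on each individual design. Example 2 shows that best subset selection can then lose a power of $k$.

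Le Cam (1973) and Birgé (1983) showed that local counting governs estimation when the objects counted are points or small balls. Covering regression models by balls brings in their dimension. Goldenshluger, Juditsky and Nemirovski (2015) avoid the dimension by testing convex hypotheses in pairs. The resulting optimality guarantee loses a factor, in sample size, logarithmic in the number of hypotheses, which here can be of order $k\log p$. For regression models, Theorem 3 allows local counting of the models themselves, with neither loss.

The proof of Theorem 3 uses standard tools: Gaussian integration by parts, Tweedie's formula (Efron (2011)), de Bruijn's identity (Stam (1959)), the drift of Föllmer (1985) and the transport inequality of Talagrand (1996). To our knowledge, the noise reduction in Lemma 2 and its use at a saddle point are new.

## 6. Concluding Remarks

The sum (2.2) describes how many competing explanations a design forces on an honest analyst, up to the rescaling and the exponent in Theorem 1. It gives a benchmark for any practical VSCS.

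Several questions remain. The variance is assumed known, our constants are very small, and the optimal set is not given in computable form. We measure the expected number of rivals. This can be a much stricter criterion than the probability of retaining one, especially when large models are counted as rivals. We have not shown that $\epsilon$ can be set to zero in Theorem 1. Nor have we shown that $B$ can be dropped from Theorem 2 when only the signs are wanted.

## Appendix

We write $\|W\|_2=(E|W|^2)^{1/2}$. We often use Gibbs' inequality: for a finite label $L$ and functions $a_l$,
$$H(L\mid T)\le E\Big[a_L(T)+\log\sum_le^{-a_l(T)}\Big].$$
We also need a form of the minimax theorem of Fan (1953).

**Lemma 1.** *Let $f$ be a real function on a product $\mathcal P\times\Xi$ of convex sets, with $\mathcal P$ Hausdorff. Suppose that each $f(Q,\cdot)$ is convex, and that each $f(\cdot,\xi)$ is concave with compact upper level sets. Then some $Q$ satisfies $\inf_\xi f(Q,\xi)=v$, where $v=\inf_\xi\sup_{Q'}f(Q',\xi)$.*

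*Proof.* By compactness, it suffices to find, for $t<v$ and $\xi_1,\dots,\xi_m$, a $Q$ with all $f(Q,\xi_i)\ge t$. If there is none, separation in $\mathbb R^m$ gives convex weights with $\sum w_if(Q,\xi_i)\le t$ for all $Q$. Then $\sup_Qf(Q,\sum w_i\xi_i)\le t<v$, a contradiction. ∎

### A.1. Proof of Theorem 3

Assume that $\kappa_1$ and $\kappa_2$ are finite. Put
$$d_j(y,t)=d(\Pi_jy,K(s_j,tb_j)).$$
This function is convex and positively homogeneous in $(y,t)$, hence subadditive. It is 1-Lipschitz in $y$ and nondecreasing in $t$. Consequently
$$\|d_J(aZ,-0.02)\|_2\le\eta\quad(|a|\le1),\qquad \|d_J(aZ,-0.04)\|_2\le2\eta\quad(|a|\le2).\tag{A.1}$$

Let $L$ be either $J$ or $G$. A *test field* for $L$ is a family of smooth compactly supported vector fields $\phi_l$, with values in $U_l^\perp$ or $V_l^\perp$, respectively. For a square-integrable $W$ defined jointly with the labels, let $\mathcal S_L(W)\in[0,\infty]$ be the smallest number such that
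$$E[\langle\phi_L(W),W\rangle-\operatorname{div}\phi_L(W)]\le\mathcal S_L(W)\,\|\phi_L(W)\|_2\tag{A.2}$$
for all test fields. Equivalently,
$$\mathcal S_L(W)^2=\sup_\phi E[2\langle\phi_L(W),W\rangle-2\operatorname{div}\phi_L(W)-|\phi_L(W)|^2].\tag{A.3}$$

By a cutoff argument, (A.2) extends to smooth bounded fields with bounded derivatives and values in the same subspaces. Let $\chi$ be such a field, and write $W_u=W+\sqrt uZ$. Applying (A.2) to $\phi_l(y)=E\chi_l(y+\sqrt uZ)$ and using Jensen's inequality gives
$$E[\langle\chi_L(W_u),W\rangle-\operatorname{div}\chi_L(W_u)]\le\mathcal S_L(W)\|\chi_L(W_u)\|_2 .\tag{A.4}$$
Gaussian integration by parts gives
$$E\langle\chi_L(W_u),Z\rangle=\sqrt u\,E\operatorname{div}\chi_L(W_u).\tag{A.5}$$

Fix $\omega>0$, which serves only to ensure compactness. Set $\zeta=2\eta+2\omega\sqrt n$ and
$$\mathcal D(W)^2=\mathcal S_J(W)^2+\mathcal S_G(W)^2+E\,d_J(W,0.68)^2+\omega^2E|W|^2,$$
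$$\mathcal F(T)^2=E\,d(T,U_J)^2+E\,d(T,V_G)^2+E\,d_J(T,0.64)^2+\omega^2E|T|^2.$$
We regard $\mathcal D$ and $\mathcal F$ as Euclidean norms of vectors with four components. Let $\Xi$ be the space of gradients $\xi=\nabla f$, where $f$ is smooth and bounded together with all its derivatives.

**Lemma 2.** *If $\mathcal D(W)<\infty$ and $\xi\in\Xi$, there is a $W'$ with $\mathcal H(W')\ge\mathcal H(W_{1/2})$ and*
$$\mathcal D(W')\le\tfrac12\mathcal D(W)+0.9\,\mathcal F(\xi(W'))+\zeta .$$

*Proof.* Let $\xi=\nabla f$ and $\tau=5/8$. Given $W_{1/2}=y$, and independently of everything else, draw $W'$ from the density proportional to
$$\exp\{0.9f(w)-|w-y/2|^2/(2\tau)\}.$$
The entropy claim is the data processing inequality. We bound the four components of $\mathcal D(W')$ separately.

*The first two components.* Let $\phi$ be a test field. Put $\chi_l(y)=E[\phi_l(W')\mid y]$ and $\bar\xi(y)=E[\xi(W')\mid y]$. Integration by parts gives
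$$E[\langle\phi_l(W'),W'-y/2\rangle\mid y]=\tfrac58E[\operatorname{div}\phi_l(W')+0.9\langle\phi_l(W'),\xi(W')\rangle\mid y].$$
We also have
$$\chi_l(y)=\frac{E(\phi_le^{0.9f})(y/2+\sqrt\tau Z)}{E\,e^{0.9f(y/2+\sqrt\tau Z)}}.$$
So $\chi_l$ is bounded with bounded derivatives, and differentiation gives
$$\operatorname{div}\chi_l(y)=\tfrac12E[\operatorname{div}\phi_l(W')+0.9\langle\phi_l(W'),\xi(W')-\bar\xi(y)\rangle\mid y].$$
By (A.4), (A.5) and Jensen's inequality,
$$E\langle\chi_L(W_{1/2}),W_{1/2}\rangle\le\tfrac32E\operatorname{div}\chi_L(W_{1/2})+\mathcal S_L(W)\|\phi_L(W')\|_2 .$$
Write $W'=(W'-W_{1/2}/2)+W_{1/2}/2$ and combine these relations. The coefficients of $\operatorname{div}\phi_L$ add up to $5/8+3/8=1$, so
$$E[\langle\phi_L(W'),W'\rangle-\operatorname{div}\phi_L(W')]\le\tfrac12\mathcal S_L(W)\|\phi_L(W')\|_2+0.9\,E\langle\phi_L(W'),r-\tfrac38\bar r\rangle .$$
Here $r$ is the component of $\xi(W')$ orthogonal to the subspace attached to $L$, and $\bar r=E[r\mid W_{1/2},L]$. Since $\|r-\frac38\bar r\|_2\le\|r\|_2$,
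$$\mathcal S_L(W')\le\tfrac12\mathcal S_L(W)+0.9\|r\|_2 .$$

*The last two components.* We use Föllmer's representation; see Lehec (2013). Let $h(t,w)=E\,e^{0.9f(w+\sqrt{\tau-t}Z)}$. With an independent Brownian motion $B_t$, solve
$$dM_t=\nabla\log h(t,M_t)\,dt+dB_t,\qquad M_0=W_{1/2}/2 .$$
The drift is bounded and Lipschitz. By Girsanov's theorem, $M_\tau$ has the conditional law prescribed for $W'$, and the drift at time $t$ is the conditional expectation of $0.9\,\xi(M_\tau)$ given the past. So we may take
$$W'=\tfrac12W+\tfrac9{16}\tilde\xi+\sqrt{3/4}\,Z' .$$
Here $Z'$ is standard normal and independent of $(J,G,W)$. The vector $\tilde\xi$ is a time average of conditional expectations of $\xi(W')$, given σ-fields that contain the labels.

Since $0.68=\frac12(0.68)+\frac9{16}(0.64)-0.02$, subadditivity, Jensen's inequality and (A.1) give
$$\|d_J(W',0.68)\|_2\le\tfrac12\|d_J(W,0.68)\|_2+\tfrac9{16}\|d_J(\xi(W'),0.64)\|_2+\eta .$$
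Similarly, $\|W'\|_2\le\frac12\|W\|_2+\frac9{16}\|\xi(W')\|_2+\sqrt n$. The triangle inequality in $\mathbb R^4$ completes the proof. ∎

**Lemma 3.** *If $\mathcal D(W)<\infty$ and $\Delta=\mathcal H(W_{1/2})-\mathcal H(W)$, then*
$$\inf_{\xi\in\Xi}\mathcal F(\xi(W))\le\mathcal D(W)+\zeta+10\sqrt{\Delta/\epsilon}.$$

*Proof.* Let $p_u$ be the density of $W_u$, and $p_{u,JG}$ its conditional density given $(J,G)$. De Bruijn's identity, applied to both, gives
$$\frac d{du}H(J,G\mid W_u)=\tfrac12I(u),\qquad I(u)=E|\nabla\log(p_{u,JG}/p_u)(W_u)|^2 .$$
Both terms of $\mathcal H(W_u)$ are nondecreasing in $u$. Hence $H(J,G\mid W_u)$ increases by at most $\Delta/\epsilon$ over $[1/4,1/2]$, and we can fix $u$ in this interval with $I(u)\le8\Delta/\epsilon$.

Let $m$ be the conditional expectation of $W-Z/\sqrt u$ given $W_u$. Define $m_J$, $m_G$ and $m_{JG}$ by conditioning also on the indicated labels. By Tweedie's formula,
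$$m=W_u+(1+u)\nabla\log p_u(W_u),$$
and likewise for $m_{JG}$. For $L=J$ or $G$, it follows that
$$\|m_L-m\|_2\le\|m_{JG}-m\|_2\le\tfrac32\sqrt{I(u)}\le5\sqrt{\Delta/\epsilon}.$$

By (A.4) and (A.5), $E\langle\chi_L(W_u),m_L\rangle\le\mathcal S_L(W)\|\chi_L(W_u)\|_2$ for every test field $\chi$. Since smooth compactly supported functions are dense in $L^2$,
$$\|d(m_J,U_J)\|_2\le\mathcal S_J(W),\qquad\|d(m_G,V_G)\|_2\le\mathcal S_G(W).$$
Jensen's inequality and (A.1) give
$$\|d_J(m_J,0.64)\|_2\le\|d_J(W,0.68)\|_2+2\eta,\qquad\|m\|_2\le\|W\|_2+2\sqrt n .$$
Together these yield $\mathcal F(m)\le\mathcal D(W)+\zeta+5\sqrt{3\Delta/\epsilon}$.

Finally, $m$ is the gradient of a smooth function, evaluated at $W_u$. Truncating the values of this function smoothly, and then cutting off its support, gives $f_k\in C_c^\infty$ with $\nabla f_k(W_u)\to m$ in $L^2$. The fields $\xi_k(y)=E\nabla f_k(y+\sqrt uZ)$ belong to $\Xi$. By Jensen's inequality,
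$$\mathcal F(\xi_k(W))\le\mathcal F(\nabla f_k(W_u))\to\mathcal F(m).\qquad∎$$

*The saddle point.* Let $\mathcal P$ be the set of laws of $(J,G,W)$ that have the given marginal for $(J,G)$ and satisfy $\mathcal D(W)<\infty$. Give it the weak topology. With $\lambda=10^{-6}\epsilon$, set
$$\Phi(W,\xi)=\mathcal H(W)+\lambda\{0.9\,\mathcal F(\xi(W))^2-\mathcal D(W)^2\}.$$

We check the hypotheses of Lemma 1.

- Each conditional entropy is the infimum of the expected logarithmic loss over continuous probability forecasts bounded away from zero. So $\mathcal H$ is bounded, concave and upper semicontinuous in the law.
- By (A.3), $\mathcal D^2$ is convex and lower semicontinuous. Its lower level sets are tight because $\omega>0$.
- $\mathcal F(\xi(W))^2$ is linear, continuous and bounded in the law, and convex in $\xi$.

Thus there is a $W$ with $\inf_\xi\Phi(W,\xi)=v$, where $v=\inf_\xi\sup_{\mathcal P}\Phi$. Writing $D=\mathcal D(W)$ and $F=\inf_\xi\mathcal F(\xi(W))$, we have
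$$v=\mathcal H(W)+\lambda(0.9F^2-D^2).\tag{A.6}$$

For each $\xi$, take $W'$ from Lemma 2. Since $(0.9x+y)^2\le0.9x^2+10y^2$,
$$\Phi(W',\xi)\ge\mathcal H(W_{1/2})-10\lambda(D/2+\zeta)^2 .$$
The right side does not depend on $\xi$, so it is a lower bound for $v$. Comparing with (A.6) gives
$$\Delta\le\lambda(0.9F^2+4D^2+20\zeta^2)\le\lambda(F+2D+5\zeta)^2 .$$
Lemma 3 now gives $F\le D+\zeta+0.01(F+2D+5\zeta)$, so $F\le1.031D+1.07\zeta$. By the Cauchy–Schwarz inequality, $0.92F^2\le D^2+100\zeta^2$. Therefore
$$v\le\mathcal H(W)-0.02\lambda F^2+100\lambda\zeta^2 .$$

For $T=\xi(W)/0.64$ we have $\mathcal H(T)\ge\mathcal H(W)$ and
$$\mathcal F(\xi(W))^2\ge0.4\,E\{d(T,K_J)^2+d(T,V_G)^2\}.$$
Let $\Lambda$ be the supremum in Theorem 3. Letting $\mathcal F(\xi(W))$ approach $F$, we obtain
$$v\le\Lambda+100\lambda\zeta^2 .\tag{A.7}$$

*The starting law.* Let $\tilde Y=(Y+Z)/\sqrt2$. Talagrand's inequality states that a law at divergence $\kappa$ from $N(0,I)$ can be coupled with it at mean squared distance at most $2\kappa$. Applied to $Y-\mu$ given $(J,\mu)$, it shows that $E|\tilde Y|^2<\infty$. Since $d_J(\mu/\sqrt2,0.70)=0$, it also gives
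$$\|d_J(\tilde Y,0.68)\|_2\le\eta+\sqrt{\kappa_1}.$$

For a test field $\phi$, integration by parts in $Z$ gives
$$E[\langle\phi_L(\tilde Y),\tilde Y\rangle-\operatorname{div}\phi_L(\tilde Y)]=E\langle\phi_L(\tilde Y),(Y-Z)/\sqrt2\rangle .$$
Consider the Gaussian reference law in the definition of $\kappa_1$ if $L=J$, or of $\kappa_2$ if $L=G$. Under that law, the component of $(Y-Z)/\sqrt2$ orthogonal to the subspace attached to $L$ is standard normal given $(L,\tilde Y)$. Hence
$$\exp\{\langle\phi_L(\tilde Y),(Y-Z)/\sqrt2\rangle-|\phi_L(\tilde Y)|^2/2\}$$
has reference mean one. The variational inequality $E_Qg\le\mathrm{KL}(Q\|P)+\log E_Pe^g$ and (A.3) then give $\mathcal S_J(\tilde Y)^2\le2\kappa_1$ and $\mathcal S_G(\tilde Y)^2\le2\kappa_2$. Thus
$$v\ge\mathcal H(\tilde Y)-\lambda\mathcal D(\tilde Y)^2\ge\mathcal H(Y)-\lambda(4\kappa_1+2\kappa_2+2\eta^2+\omega^2E|\tilde Y|^2).$$
Combine this with (A.7) and let $\omega\to0$. Since $402\lambda\le\epsilon$, Theorem 3 follows. ∎

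### A.2. Two geometric lemmas

**Lemma 4.** *Let $t>0$. Consider finitely many distinct labels $j=(s_j,i_j)$, where $s_j\ne0$ has support $\gamma_j\in\Gamma$ and $i_j$ is an integer. Suppose that $b_j>0$ and $S(s_j,tb_j)\le e^{i_j}$. Then, for all $x\in\mathbb R^n$,*
$$\sum_{\gamma\in\mathcal R(\gamma_j)}e^{-2t^2d(x,V_\gamma)^2}\le e^{i_j+2t^2d(x,K_j)^2},\qquad
\sum_je^{-3|i_j|-9t^2d(x,K_j)^2}\le e^{11}.$$

*Proof.* Let $X\beta$, with $\beta\in\Theta(s_j,b_j)$, be the point of $K_j$ nearest to $x$. Then $t\beta\in\Theta(s_j,tb_j)$ and
$$\delta_\gamma(t\beta)\le2t^2d(x,V_\gamma)^2+2t^2d(x,K_j)^2 .$$
This proves the first inequality.

For the second, we use the fact that a convex set $C\subseteq\mathbb R^k$ meets no more open orthants than coordinate subspaces. The proof is the induction used for the Sauer–Shelah lemma (Pajor (1985)). Let $C'$ be the projection of $C$ that deletes the last coordinate, and $C_0$ the section on which that coordinate is zero. A sign pattern of $C'$ that extends in both ways also occurs in $C_0$, by convexity. So the orthant count of $C$ is at most the sum of those of $C'$ and $C_0$. The subspace count of $C$ equals the corresponding sum.

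Fix integers $i$ and $m\ge1$. Consider the labels with $i_j=i$ and $t^2d(x,K_j)^2<m$, and choose one whose support has the largest size $k$. By the first inequality for this label, at most $M=1+e^{i+4m}$ models of size at most $k$ satisfy $t^2d(x,V_\gamma)^2<m$.

The support of each label under consideration is one of these models. By the fact above, applied to the open ball of radius $\sqrt m/t$ about $x$, each support carries at most $M$ of the labels. So there are at most $M^2\le4e^{2|i|+8m}$ such labels. The second sum is therefore at most
$$\sum_{i\in\mathbb Z}\sum_{m\ge1}4e^{2|i|+8m}e^{-3|i|-9(m-1)}\le e^{11}.\qquad∎$$

**Lemma 5.** *If $s\ne0$ has support $\gamma^*\in\Gamma$ and $b>0$, then*
$$E\,d\big(P_{\gamma^*}Z,K(s,-b/50)\big)^2\le6\log\{1+S(s,b/100)\}.$$

*Proof.* Put $\mu_0=(b/50)Xs$ and $y=\mu_0+P_{\gamma^*}Z$. The distance in question is $\rho=d(y,K(s,0))$.

The projection of $y$ onto the cone $K(s,0)$ lies in the relative interior of a face, which spans $V_\gamma$ for some $\gamma\subseteq\gamma^*$. On this event the residual is $v=(I-P_\gamma)y$. It satisfies $\langle v,\mu_0\rangle\le0$, because $\mu_0$ belongs to the cone.

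For fixed $\gamma$, the vector $(I-P_\gamma)y$ is normal with identity covariance in dimension $|\gamma^*|-|\gamma|$. Its mean is $(I-P_\gamma)\mu_0$, of squared length $4\delta'_\gamma$, where $\delta'_\gamma=\delta_\gamma(bs/100)$. On $\{\langle v,\mu_0\rangle\le0\}$, its density is at most $e^{-2\delta'_\gamma}$ times the standard normal density. Hence
$$E\,e^{3\rho^2/8}\le\sum_{\gamma\subseteq\gamma^*}2^{|\gamma^*|-|\gamma|}e^{-2\delta'_\gamma}\le\sum_{\gamma\subseteq\tilde\gamma\subseteq\gamma^*}e^{-\delta'_\gamma-\delta'_{\tilde\gamma}}\le\{1+S(s,b/100)\}^2 .$$
Jensen's inequality completes the proof. ∎

### A.3. Proof of Theorem 1

For a function $0\le\phi\le1$ and means $\mu,\mu'$, the Cauchy–Schwarz inequality gives
$$(E_{\mu'}\phi)^2\le e^{|\mu-\mu'|^2}E_\mu\phi .\tag{A.8}$$
Take $\phi$ to be the probability of retaining $\gamma$, with $\mu=X\beta$ and $\mu'=P_\gamma\mu$. Summing over the rivals proves (i).

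*Reduction to a prior.* For (ii), put $t=\sqrt{c_1\epsilon/11}$. For $\beta\ne0$ with support in $\Gamma$, let $\beta_{\min}$ be its smallest nonzero magnitude, and define
$$i(\beta)=\lceil\log S(\operatorname{sign}\beta,t\beta_{\min})\rceil,\qquad\psi(\beta)=\alpha^{-\epsilon}\exp\{i(\beta)+9\epsilon|i(\beta)|+17\epsilon\}.$$
We show that some exact VSCS has $E_\beta N\le\psi(\beta)$ for all such $\beta$.

The families $(\phi_\gamma)$ of retention probabilities of exact sets form a convex, weak\*-compact subset of $(L^\infty)^\Gamma$. Each $E_\beta N$ is linear and continuous on it. By Lemma 1, it suffices to find, for each finitely supported prior $\pi$, an exact VSCS with $\int E_\beta N\,d\pi\le\int\psi\,d\pi$.

*The tests.* Write $\varphi$ for standard normal densities and $\mathcal R(\beta)$ for the rivals of the support of $\beta$. For $y=y_1+y_2$ with $y_1\in V_\gamma$ and $y_2\in V_\gamma^\perp$, set
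$$\ell_\gamma(y)=\frac1{\varphi(y_2)}\sum_{\beta:\ \gamma\in\mathcal R(\beta)}\pi(\beta)\varphi(y-X\beta).$$
If the sum is empty, retain $\gamma$ with probability $1-\alpha$. Such a model plays no further role.

Otherwise, let $q_\gamma(y_1)>0$ be the lower $(1-\alpha)$-quantile of $\ell_\gamma$ when $y_2$ is standard normal. Retain $\gamma$ if $\ell_\gamma<q_\gamma$, and reject it if $\ell_\gamma>q_\gamma$. Randomize at equality so that the conditional retention probability under the model $\gamma$ is $1-\alpha$. This VSCS is exact.

Its retention probabilities are at most $h_\gamma=\min(1,q_\gamma/\ell_\gamma)$. Let $P$ be the joint law of $(\beta,Y)$, and put
$$h_+(\beta,y)=\sum_{\gamma\in\mathcal R(\beta)}h_\gamma(y),\qquad a=E_Ph_+ .$$
It remains to prove that $a\le\int\psi\,d\pi$.

*A retained rival as a random label.* Define a law $Q$ for $(\beta,G,Y)$ by
$$Q(\beta,\gamma,dy)=a^{-1}\pi(\beta)\,\varphi(y-X\beta)\,h_\gamma(y)\,1\{\gamma\in\mathcal R(\beta)\}\,dy .$$
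Let $\mu=X\beta$ and $J=(\operatorname{sign}\beta,i(\beta))$. Let $b_j$ be the least $\beta_{\min}$ among the support points of $\pi$ with label $j$. Then $\mu\in K_J$, and Lemma 4 applies. All entropies and expectations below are under $Q$.

Given $G=\gamma$ and $y_1$, the residual has density proportional to $\min(\ell_\gamma,q_\gamma)\varphi(y_2)$. The normalizing constant is at least $\alpha q_\gamma$. So this density is at most $\varphi/\alpha$, and
$$\kappa_2\le\log(1/\alpha).$$
Next, $Q(\gamma\mid\beta,y)\le1/h_+(\beta,y)$, and the marginal of $(\beta,Y)$ has density $h_+/a$ with respect to $P$. By the chain rule for divergence,
$$\mathcal H(Y)\ge H(G\mid\beta,Y)\ge E\log h_+=\log a+\mathrm{KL}(Q_\beta\|\pi)+\kappa_1 .\tag{A.9}$$

For any $T$, Gibbs' inequality and Lemma 4 give
$$H(G\mid J,T)\le E\,i_J+2t^2E\{d(T,K_J)^2+d(T,V_G)^2\},$$
$$H(J\mid T)\le11+3E|i_J|+9t^2E\,d(T,K_J)^2 .$$
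Since $11t^2=c_1\epsilon$, the supremum in Theorem 3 is at most $E\,i_J+\epsilon(11+3E|i_J|)$. Since $t\le1/100$, Lemma 5 gives $\eta^2\le6+6E|i_J|$.

Theorem 3 and (A.9), with $\epsilon\le1$, now yield
$$\log a\le E\log\psi(\beta)-\mathrm{KL}(Q_\beta\|\pi)\le\log\int\psi\,d\pi,$$
as required.

*Conclusion.* Apply this result with $\epsilon/18$ in place of $\epsilon$, so that $t=\sqrt{c_1\epsilon/198}$. For $\beta\in\Theta(s,b)$, write
$$S_1=S(s,t\beta_{\min}),\qquad S_2=S(s,tb/2).$$
Monotonicity gives $S_1\le S_2$. Since $\delta_\gamma(2\beta)=4\delta_\gamma(\beta)$, we also have $S_1\le S_2^4$.

With $i=\lceil\log S_1\rceil$, the bound is $E_\beta N\le\alpha^{-\epsilon}e^{17/18}e^{i+\epsilon|i|/2}$. If $S_1>1$, the last factor is at most $e^{3/2}S_2^{1+\epsilon}$. If $S_1\le1$, it is at most $(eS_1)^{1/2}\le e^{1/2}S_2$. As $e^{17/18+3/2}<12$, part (ii) holds with $c=\frac12\sqrt{c_1/198}$. ∎

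### A.4. Proof of Theorem 2

*Lower bound.* Suppose that an estimator has worst-case failure probability $r$. Apply (A.8) to each event $\{\operatorname{sign}\tilde\beta=s'\}$, with $\mu'$ the point of $K(s',b)$ nearest to $X\beta$. Summing over $s'\ne s$ gives $r\ge(1-r)^2A(b)$.

Now give the estimator the true $s$, so that least squares is sufficient. By the inequality of Anderson (1955), a cube has the largest probability under a centered normal law when it is centered at zero. Taking uniform priors on growing cubes inside $\Theta(s,b)$ therefore gives $r\ge B(b)$. So either $r\ge1/2$ or $A(b)+B(b)\le5r$.

*Upper bound.* Take $c=\sqrt{c_1}/2$. We may assume that $B(cb)\le1/2$. For a finitely supported prior on $\bigcup_s\Theta(s,b)$, apply Theorem 3 with $J=\operatorname{sign}\beta$, $b_j=b$, $\epsilon=1$, $G$ constant and $V_G=\mathbb R^n$. Then $\kappa_1=\kappa_2=0$ and $\mathcal H(\cdot)=H(J\mid\cdot)$.

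If $\mu$ is a point of $\bigcup_sK(s,b)$ nearest to $x$, then $d(\mu,K(s,b))\le2d(x,K(s,b))$ for every $s$. By scaling,
$$\sum_{s\in\mathcal M}e^{-c_1d(x,K(s,b))^2}\le1+A(cb).$$
By Gibbs' inequality, the supremum in Theorem 3 is at most $A(cb)$.

The function $g(z)=d_j(z,-0.02)$ is 1-Lipschitz. It vanishes outside an event of Gaussian probability $q\le B(b/50)\le B(cb)$. The Gaussian Poincaré inequality gives $\operatorname{Var}g\le E|\nabla g|^2\le q$, and the Cauchy–Schwarz inequality gives $(Eg)^2\le qEg^2$. Hence $Eg^2\le2q$, and
$$H(J\mid Y)\le A(cb)+2B(cb).$$

The error probability of the posterior mode is at most $H(J\mid Y)$. By Lemma 1 and weak\* compactness, one randomized selector has error probability at most $A(cb)+2B(cb)$ throughout $\bigcup_s\Theta(s,b)$.

Fit least squares in the selected model. If the selection is correct and least squares in the true model is within $cb<b$ of $\beta$ in every coordinate, then both requirements in $R(b)$ are met. This adds at most $B(cb)$ to the failure probability. ∎
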